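# Polynomially tight formulation sizes for every sign pattern of the clique partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The clique partitioning problem asks for a partition of a weighted complete graph that maximizes the weight inside the parts. Miyauchi and Sukegawa showed that the signs of the weights alone allow its standard formulation to be shortened. In this study, we determine, up to a polynomial and for every sign pattern, how small an exact linear program can be when the signs are known. A sign pattern is a graph $G$ on $n$ vertices whose edges receive nonnegative weights and whose non-edges receive nonpositive weights. Apart from one exceptional case, its *core* arises by removing at most two nearly complete end blocks from each component. Let $N$ be the number of connected vertex sets of the core. We prove that the smallest linear program solving all instances with pattern $G$, with arbitrary extra variables and no integrality constraints, has size between $N^{\delta}$ and $O(n^2N^2)$, where $\delta>0$ is an absolute constant. These bounds are unconditional. We also solve the problem in $N^2n^{O(1)}$ steps. Under a non-uniform version of the exponential time hypothesis, a class of sign patterns admits a polynomial-time algorithm if and only if $N$ is polynomially bounded on it.

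**Keywords** Graph partitioning · Correlation clustering · Sign patterns · Extended formulations · Complexity classification

## 1 Introduction

The clique partitioning problem (CPP), also known as weighted correlation clustering, is a basic model of clustering with attractive and repulsive relations. Let $V=\{1,\dots,n\}$ with $n\ge3$, and let each pair $ij$ have a real weight $c_{ij}$. We identify a partition of $V$ into *clusters* with the vector $x$ that has $x_{ij}=1$ if $i$ and $j$ share a cluster and $x_{ij}=0$ otherwise. The task is to find the largest value $c\cdot x$ of a partition, denoted by $\mathrm{opt}(c)$.

Grötschel and Wakabayashi [11] formulated CPP as

$$
\max\{\,c\cdot x \;:\; x_{ij}+x_{jk}-x_{ik}\le 1 \text{ for all distinct } i,j,k,\ \ x \text{ binary}\,\}.
$$

Extending work of Dinh and Thai [6], Miyauchi and Sukegawa [21] proved that the constraints with $c_{ij}<0$ and $c_{jk}<0$ can be omitted from this program and from its linear relaxation. Further reductions of this and related formulations appear in [15,20,22]. The reduction in [21] uses nothing but the signs of the weights. This raises the question of how much the signs can achieve when any formulation or algorithm is allowed.

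A *sign pattern* is a simple graph $G$ on $V$. A vector $c$ *conforms* to $G$ if it is nonnegative on the edges of $G$ and nonpositive on the non-edges. A *linear formulation for $G$* is a system of linear inequalities, in $x$ and any further real variables, over which the maximum of $c\cdot x$ equals $\mathrm{opt}(c)$ for every conforming $c$. Its *size* is the number of variables plus the number of inequalities, and $\mathrm{lp}(G)$ denotes the minimum size. By continuity, $\mathrm{lp}(G)$ is unchanged if non-edges must have strictly negative weights, as in [21].

Particular patterns have been studied, often in the language of multicuts. The standard relaxation is exact when there are at most two negative pairs (see [16]), and cycles are tractable [3,16]. Stars are NP-hard [10], and so are complete graphs with a triangle removed [4]. Lange [16] characterized exactness of the standard relaxation when the positive edges form a tree or a cycle. Michini [19] settled the corresponding question for the maximum cut problem. Focke et al. [8] classified multicut on embedded graphs by the demand graph. For arbitrary linear formulations, exponential lower bounds go back to Fiorini et al. [7]; see [1] for their dependence on the support graph of a quadratic objective and [26] for recent bounds. We know of no earlier result that determines the formulation size or the complexity of CPP for all sign patterns.

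In this study, we show that one graph invariant governs both. Suppose first that $G$ is connected. A *pocket* is a block $B$ of $G$, with a *root* $r\in B$, such that no vertex of $B-r$ is a cut vertex of $G$ and one of the following holds:

1. $B-r$ is complete;
2. $B-r$ has exactly one non-edge $ab$, and $a,b$ are the only neighbors of $r$ in $B$.

We call $B-r$ the *interior*. The root is forced unless $B=G$, in which case we fix one.

If $G$ has at most two non-edges, its *core* is a single vertex. Otherwise the core is obtained by deleting the interiors of two largest pockets, or of all pockets if there are fewer than two. Ties are broken arbitrarily. The core of a disconnected graph is the union of the cores of its components. Let $N(G)$ be the number of nonempty vertex sets that induce a connected subgraph of the core.

We prove that there is an absolute constant $\delta>0$ such that every sign pattern satisfies

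$$
N(G)^{\delta}\ \le\ \mathrm{lp}(G)\ \le\ O\big(n^2N(G)^2\big).
$$

The upper bound comes with an algorithm (Theorem 1), and the lower bound needs no complexity assumption (Theorem 2). Under a non-uniform exponential time hypothesis, a lower bound of the same form holds for Boolean circuits (Theorem 3). Since the bounds hold pattern by pattern, they classify arbitrary classes of patterns, with no closure assumption.

## 2 Main results

A vertex set is *connected* if it is nonempty and induces a connected subgraph of $G$. Two sets are *adjacent* if an edge of $G$ joins them. We write $[\cdot]$ for the indicator of a condition.

Two operations never decrease the value of a partition: splitting a cluster into parts with no positive weight between them, and merging clusters with no negative weight between them. In particular, for conforming weights we may assume that all clusters are connected.

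### 2.1 A formulation over the connected sets of the core

Call a family of partitions *simple* if it is indexed by $z\in\{0,1\}^k$, with $k\le n$, so that each $x_{ij}$ is an affine function of $z$ plus one term $\tau_{ij}z_uz_v$, where the vector $\tau$ conforms to $G$.

Such a family has an exact linear program of size $O(n^2)$. Replace each product $z_uz_v$ by a variable $y_{uv}$ and impose

$$
0\le z_u\le 1,\qquad 0\le y_{uv}\le z_u,\qquad y_{uv}\le z_v. \tag{1}
$$

For conforming $c$, all $y_{uv}$ have nonnegative objective coefficients, so we may take $y_{uv}=\min\{z_u,z_v\}$. Rounding $z$ at a uniformly random threshold then preserves the objective in expectation. Hence the linear program gives the best value in the family. This value can also be found by a minimum cut computation [23].

Let $G$ be connected, and let $C$ be a connected set of its core. Let $C^+$ consist of $C$ and the deleted interiors whose roots lie in $C$. If $G$ has at most two non-edges, put $C^+=V$. Let $\varphi(C)$ be the best value of a partition of $C^+$ that has $C$ inside one cluster.

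**Lemma 1** *For each $C$, one can list at most $64$ simple families of such partitions so that, for every conforming $c$, one of them contains a partition of value $\varphi(C)$.*

*Proof* Suppose that $G$ has at most two non-edges. Among any three clusters, two have no non-edge between them and can be merged. Thus two clusters suffice. Let $z_v$ indicate the side of $v$, and fix the sides of the at most four ends of the non-edges. Since

$$
[z_u=z_v]=1-z_u-z_v+2z_uz_v, \tag{2}
$$

each of the at most $16$ resulting families is simple.

In the remaining case, take an optimal partition with connected clusters. Call the cluster containing $C$ the main cluster. Every other cluster lies in one interior.

The vertices of an interior outside the main cluster can be merged into one cluster, unless the pocket is of type 2 and both $a$ and $b$ lie outside the main cluster. In that event the main cluster, being connected, misses the interior. The interior can then be merged into at most two clusters.

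Each interior therefore has two modes. In the *open* mode, $z_v=1$ means that $v$ joins the main cluster, and the other vertices form one cluster. In the *closed* mode, $z$ splits the interior into at most two clusters of its own. For type 2 we also fix $z_a$ and $z_b$. This gives at most $8$ choices per interior, and at most $64$ in total.

Fix one choice. Pairs within an interior have the form (2), and the possible non-edge $ab$ is constant. Pairs meeting $C$ are affine in $z$. A pair $uv$ between two interiors is a non-edge, and $x_{uv}$ is either $0$ or $z_uz_v$. Now replace $z_v$ by $1-z_v$ throughout the second interior. This preserves (2) and turns $z_uz_v$ into $z_u-z_uz_v$. The family is therefore simple. □

We combine these families by dynamic programming over connected sets, as in coalition formation [24]. The conversion to a linear program follows [2,18].

**Theorem 1** *Every sign pattern satisfies $\mathrm{lp}(G)=O(n^2N(G)^2)$. Given $G$ and a conforming $c$, an optimal partition can be found with $N(G)^2n^{O(1)}$ arithmetic operations.*

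*Proof* Components can be treated separately, with $x_{ij}=0$ between them. So let $G$ be connected, and let $S_0$ be the vertex set of its core.

For a connected $S\subseteq S_0$, let $F(S)$ be the maximum of $\sum_j\varphi(C_j)$ over partitions of $S$ into connected sets $C_j$. We claim that $F(S_0)=\mathrm{opt}(c)$. This is immediate if $G$ has at most two non-edges. Otherwise, the sets $C_j^+$ partition $V$, which gives $F(S_0)\le\mathrm{opt}(c)$. Conversely, take an optimal partition with connected clusters. Each deleted interior attaches only at its root, so the nonempty intersections $C_j$ of the clusters with $S_0$ are connected, and every cluster lies in some $C_j^+$. This proves the claim.

We have

$$
F(S)=\max_{C\subseteq S\text{ connected}}\Big(\varphi(C)+\sum_{S'\text{ component of }S\setminus C}F(S')\Big). \tag{3}
$$

The connected sets can be listed by adding one vertex at a time. Lemma 1 and (3) now give the algorithm.

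For the formulation, introduce a variable $\mu_\alpha\ge0$ for each triple $\alpha=(S,C,\mathcal F)$. Here $C\subseteq S$ are connected sets of the core, and $\mathcal F$ is one of the families for $C$. Say that $\alpha$ *leaves* $S$ and *enters* each component of $S\setminus C$. For every $S$, impose

$$
\sum_{\alpha\text{ leaves }S}\mu_\alpha-\sum_{\alpha\text{ enters }S}\mu_\alpha=[S=S_0]. \tag{4}
$$

Attach to $\alpha$ a copy of (1) and of the affine expression $x^\alpha$ for $\mathcal F$, with every constant term multiplied by $\mu_\alpha$. Extend $x^\alpha$ by zeros to the pairs not contained in $C^+$, and put $x=\sum_\alpha x^\alpha$. The total size is $O(n^2N(G)^2)$.

For conforming $c$, every feasible point satisfies

$$
c\cdot x^\alpha\le\mu_\alpha\varphi(C)\le\mu_\alpha\Big(F(S)-\sum_{S':\ \alpha\text{ enters }S'}F(S')\Big).
$$

Summing over $\alpha$ and using (4) gives $c\cdot x\le F(S_0)$. Equality is attained by setting $\mu_\alpha=1$ on the choices made in an optimal evaluation of (3), and $\mu_\alpha=0$ elsewhere. □

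### 2.2 Two configurations that encode quadratic functions

Let $H$ be a graph on $t$ vertices. An *$H$-quadratic* is a function on $\{0,1\}^t$ that is an integer combination of $1$, the variables $z_u$, and the products $z_uz_v$ for edges $uv$ of $H$. We introduce two configurations in $G$, each with an associated graph $H$. They build on the hardness reductions for stars [10] and for three terminals [4], respectively.

A *spider* consists of a connected set $Z$ and triples of paths $(P_i,Q_i,R_i)$, called *legs*. The legs are disjoint from each other and from $Z$, and the first vertex of each leg has a neighbor in $Z$. Each leg of triple $i$ has $\ell_i=2^{b_i}-1$ vertices, for an integer $b_i\ge1$.

Triples $i$ and $j$ are *compatible* if no edge joins a leg of triple $i$ to a leg of triple $j$ with a different letter. We require every triple to be compatible with itself. The graph $H$ has $b_i$ vertices for triple $i$, and two of its vertices are adjacent when their triples are compatible.

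A *tripod* consists of connected sets $T_1,T_2,T_3$ and triples of connected sets $(P_i,Q_i,R_i)$, all disjoint. Between any two of $T_1,T_2,T_3$ there must be a non-edge. Each member of a triple must be adjacent to $T_1,T_2,T_3$ and to the other two members. The graph $H$ has one vertex per triple. Two vertices are adjacent when all nine pairs of sets between their triples are adjacent.

**Lemma 2** *Suppose that $G$ contains a spider or a tripod with graph $H$. There are partitions $x^z$, for $z\in\{0,1\}^t$, such that every $H$-quadratic $q$ admits a conforming integer vector $c$ and an integer $\gamma$ with*

$$
c\cdot x^z=\gamma+q(z)\ \text{ for all }z,\qquad \mathrm{opt}(c)=\gamma+\max_z q(z).
$$

*Given the configuration and $q$, one can compute $c$ and $\gamma$ in polynomial time. Their magnitudes are polynomial in $n$ and the magnitudes of the coefficients of $q$.*

*Proof* We construct conforming integer vectors $c^1,\dots,c^k$, with $k\le4$, and put

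$$
c=\sum_jM^{k-j}c^j,\qquad M=1+\sum_j\|c^j\|_1 .
$$

Maximizing $c$ is then the same as maximizing $c^1,\dots,c^k$ lexicographically. Unspecified weights are zero, and weights placed on the same pair are added.

*Spider.* Fix a tree formed by a spanning tree of $Z$, the legs, and one edge attaching each leg to $Z$. Positive weights will lie only on this tree, and negative weights only between different legs. By splitting and merging, we may restrict attention to partitions obtained by deleting tree edges, at most one per leg, where the attaching edge counts as part of its leg. Vertices outside the tree are singletons.

Write $P_i[a]$ for the $a$-th vertex of $P_i$, and similarly for the other legs. Let $p_i,p_i',p_i''\in\{0,\dots,\ell_i\}$ be the numbers of vertices of $P_i,Q_i,R_i$ that remain attached to $Z$.

Let $c^1$ be $1$ on the spanning tree of $Z$. For $1\le a\le\ell_i$, let it be $-1$ on the pairs joining $Q_i[\ell_i+1-a]$ to $P_i[a]$ and to $R_i[a]$. Its maximizers are the partitions that keep $Z$ together and satisfy

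$$
p_i+p_i'\le\ell_i,\qquad p_i''+p_i'\le\ell_i .
$$

For $0\le p<\ell_i$, let $c^2$ be $\ell_i-p$ on the tree edges entering $P_i[p+1]$ and $R_i[p+1]$, and $2(\ell_i-p)$ on the edge entering $Q_i[p+1]$. The weight lost in triple $i$ is $4\ell_i-p_i-2p_i'-p_i''$. The remaining maximizers are therefore exactly those with $p_i''=p_i$ and $p_i'=\ell_i-p_i$. Reading each $p_i$ as $b_i$ bits indexes these partitions by $z\in\{0,1\}^t$, and this defines $x^z$.

The function $q$ is a sum of functions of single numbers $p_i$ and of pairs $(p_i,p_j)$ from distinct compatible triples. By taking finite differences, we can write it as a sum of functions of single numbers and of terms

$$
f\,[p_i\ge a]\,[p_j\ge a'],\qquad f\in\mathbb Z,\quad 1\le a\le \ell_i,\quad 1\le a'\le\ell_j .
$$

We realize these terms in $c^3$. If $f<0$, put weight $f$ between $P_i[a]$ and $R_j[a']$. If $f>0$, put weight $-f$ between $P_i[a]$ and $Q_j[\ell_j+1-a']$. The latter contributes $-f[p_i\ge a][p_j<a']$, which differs from the desired term by a function of $p_i$. All these pairs are non-edges, by compatibility.

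It remains to realize one function $g(p_i)$ for each $i$. After subtracting a constant, we may assume $g\le0$. Put weight $-g(p)$ on the edge entering $P_i[p+1]$ for each $p<\ell_i$, and weight $-g(\ell_i)$ on the edge entering $Q_i[1]$. Exactly one of these edges is cut in $x^z$, so together they contribute $g(p_i)$ plus a constant.

*Tripod.* Let $c^1$ be $1$ on a spanning tree of each set, and $-1$ on one non-edge between each two of $T_1,T_2,T_3$. Its maximizers keep each set together and put $T_1,T_2,T_3$ in distinct clusters, which we label $1,2,3$. We can now reward two adjacent sets for sharing a cluster by placing weight on an edge between them.

Let $c^2$ give a unit reward to $P_i$ for each of the labels $1,2$, to $Q_i$ for each of $2,3$, and to $R_i$ for each of $3,1$. In a maximizer, each set has one of its two labels. Let $c^3$ give, for each $i$, the reward

$$
\big(2[P_i=Q_i]+[P_i=1]+[Q_i=3]\big)+\big(2[Q_i=R_i]+[Q_i=2]+[R_i=1]\big),
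$$

where a set stands for its label. Each of the two summands is at most $2$. Both equal $2$ exactly when $(P_i,Q_i,R_i)$ is $(1,3,3)$ or $(2,2,1)$. Let these states represent $z_i=1$ and $z_i=0$, respectively. This defines $x^z$, with unused vertices as singletons.

Unit rewards between $Q_i$ and $R_j$, between $P_i$ and $R_j$, between $P_i$ and $T_1$, and between $P_i$ and $T_2$ now contribute

$$
z_iz_j,\qquad z_i(1-z_j),\qquad z_i,\qquad 1-z_i,
$$

respectively. The first two are available whenever $ij$ is an edge of $H$. Up to a constant, $q$ is a nonnegative integer combination of these functions. This defines $c^4$.

In both cases $t\le n$, and the stated bounds on time and magnitude follow from the construction. □

### 2.3 Finding a large configuration

Fix a constant $0<\eta\le1/8$, whose value will be chosen in Lemma 7. A graph on $t$ vertices is *almost complete* if each vertex has at most $\eta t$ non-neighbors other than itself. Let $t(G)$ be the largest order of an almost complete graph associated with a spider or a tripod in $G$, or $0$ if there is none. Our goal is to bound $N(G)$ in terms of $t(G)$ and $n$.

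The next lemma explains the definition of a pocket.

**Lemma 3** *Let $G$ be connected with at least three non-edges. Let $A$ be a set of at least six vertices such that each vertex outside $A$ has at least five non-neighbors in $A$. Then one of the following holds.*

*(a) The interior of some pocket contains all but at most two vertices of $A$.*

*(b) There are disjoint sets $X_1,X_2,X_3$, with at most seven vertices in total, such that there is a non-edge between any two of them and every component of each $G[X_i]$ meets $A$.*

*Proof* We begin with an observation. Suppose that, for some $a\in A$, the set $A\setminus\{a\}$ is a clique with no neighbor outside $A$. If $a$ has at least two neighbors in $A$, then $G[A]$ is a pocket with root $a$. Otherwise $a$ has exactly one neighbor $a'$ in $A$, and $G[A\setminus\{a\}]$ is a pocket with root $a'$. In both cases (a) holds.

Suppose that $A=V$. If all non-edges share a vertex, the observation applies. Otherwise some three non-edges have no common vertex. They form a triangle or a disjoint union of paths. Their ends can thus be mapped to $\{1,2,3\}$ so that the three non-edges go to the three different pairs. The preimages of $1,2,3$ satisfy (b).

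Now suppose that $A\ne V$, and call the edges between $A$ and $V\setminus A$ *crossing*. At least one exists. Assume first that there are disjoint crossing edges $ua$ and $vb$, with $a,b\in A$. Choose distinct $p,q,s\in A\setminus\{a,b\}$ such that $up,uq,vs$ are non-edges. Then $\{u,a\}$, $\{v,b,p\}$, $\{q,s\}$ satisfy (b). We may therefore assume that all crossing edges share a vertex.

Next assume that there is a crossing edge $ua$, with $a\in A$, and a non-edge $pq$ inside $A\setminus\{a\}$. Choose distinct non-neighbors $p',q'$ of $u$ in $A\setminus\{p,q\}$. Then $\{u,a\}$, $\{p,p'\}$, $\{q,q'\}$ satisfy (b). We may therefore also assume that every non-edge inside $A$ contains the end in $A$ of every crossing edge.

If the crossing edges have only one end in $A$, the observation applies. Otherwise their common vertex $r$ lies outside $A$ and has at least two neighbors in $A$. If $A$ is a clique, then $G[A\cup\{r\}]$ is a pocket of type 1. If not, then $r$ has exactly two neighbors in $A$, and they form the only non-edge in $A$. This gives a pocket of type 2. □

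We also need a routine application of dependent random choice [9].

**Lemma 4** *For all $\kappa,\xi\in(0,1)$ there is a constant $h$ with the following property. Every graph with $\lambda$ vertices and at least $\kappa\lambda^2$ edges, with $\lambda$ large, has $m=\Omega(\lambda)$ disjoint connected sets of at most $h+1$ vertices, each of which is non-adjacent to at most $\xi m$ of the others.*

*Proof* Pass to a subgraph of minimum degree at least $\kappa\lambda$. Choose $\beta>0$ and then $h$ so that $\beta/\kappa^2+(1-\beta)^h\le\xi/16$.

Call an ordered pair of vertices *poor* if it has fewer than $\beta\lambda$ common neighbors. By averaging, the neighborhood $X$ of some vertex contains at most $\beta\lambda^2$ poor pairs. Form a random *bag* from a uniformly random center in $X$ and $h$ independent uniformly random neighbors of that center.

The centers of two independent bags form a poor pair with probability at most $\beta/\kappa^2$. If they do not, each sampled neighbor of the first center is adjacent to the second with probability at least $\beta$. Thus the bags are non-adjacent with probability at most $\xi/16$. They intersect with probability at most $(h+1)^2/(\kappa\lambda)$, since each sampled vertex takes any given value with probability at most $1/(\kappa\lambda)$.

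Draw $m_0=\lfloor\kappa\lambda/(8(h+1)^2)\rfloor$ independent bags. Discard a bag if it meets another one, or if it is non-adjacent to more than $\xi m_0/2$ others. Each event has probability at most $1/8$. Some outcome therefore leaves $m\ge m_0/2$ bags, and these have the required property. □

**Lemma 5** *Let $G$ be connected, and suppose that its core has a spanning tree with $\lambda$ leaves, where $\lambda$ exceeds a suitable constant. Then $G$ contains a spider with one-vertex legs, or a tripod with sets of bounded size, whose graph is almost complete and has $\Omega(\lambda)$ vertices.*

*Proof* Put $\xi=\eta/40$. We use the following greedy step twice. Suppose that there are $m$ objects, with $m$ large, that each conflicts with at most $\xi m$ others, and that at least $m/2$ are available. Then we can form $t=\lfloor m/12\rfloor$ disjoint conflict-free triples of available objects. Each triple has a conflict with at most $3\xi m\le\eta t$ other triples.

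Let $L$ be the set of leaves.

*Case 1: $G[L]$ has at most $\xi\lambda^2/8$ edges.* There are $m\ge\lambda/2$ leaves of degree at most $\xi\lambda/2\le\xi m$ in $G[L]$. Apply the greedy step to these, with adjacency as the conflict. Taking the inner vertices of the tree as $Z$, we obtain the required spider.

*Case 2: $G[L]$ has more edges.* Lemma 4 gives $m=\Omega(\lambda)$ bags inside the core. Let $A$ be the set of vertices of $G$ that have neighbors in at least $20$ bags. Each bag has bounded size and is adjacent to at least $m/2$ others, so it contains a vertex of $A$. Consequently, each vertex outside $A$ has at least $m-19$ non-neighbors in $A$. As the core is not a single vertex, $G$ has at least three non-edges and is not itself a pocket. Apply Lemma 3.

Suppose that (a) holds. The interior of this pocket contains at least $m-2$ vertices of the core, so it was not deleted. Hence $G$ has three pockets whose interiors each have at least $m-2$ vertices. In each of the three interiors, mark a neighbor of the root and a vertex adjacent to all other interior vertices. Let $Z$ consist of the marked vertices and all vertices outside the three interiors. This set is connected and is adjacent to every remaining vertex. Take one-vertex legs $P_i,Q_i,R_i$ from the first, second and third interior, respectively. No edge joins different interiors, so this gives a spider with graph $K_{m-4}$.

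Suppose that (b) holds, and put $X=X_1\cup X_2\cup X_3$. Discard the at most seven bags that meet $X$. For each vertex of $X\cap A$, choose a remaining bag adjacent to it, using distinct bags for distinct vertices. Then choose three further bags $B_1,B_2,B_3$ such that $B_i$ is adjacent to all bags chosen for $X_i$.

Let $T_i$ be the union of $X_i$, the bags chosen for it, and $B_i$. These sets are disjoint and connected, they have bounded size, and there is a non-edge between any two of them. At least $m-17-3\xi m\ge m/2$ bags remain that are adjacent to all of $B_1,B_2,B_3$. Apply the greedy step to these, with non-adjacency as the conflict. This gives the required tripod. □

A graph without a spanning tree with many leaves consists mostly of long paths; compare [14]. The last lemma of this subsection accounts for those paths.

**Lemma 6** *There is a constant $d$, depending only on $\eta$, such that $N(G)\le(n\,2^{t(G)})^d$ for every sign pattern $G$.*

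*Proof* At the cost of a factor $n$, we may consider a single component. We may also assume that its core has at least three vertices. Take a spanning tree of the core with the largest possible number $\lambda$ of leaves. Lemma 5 gives $\lambda=O(t(G)+1)$.

Call a vertex *deep* if all vertices within tree distance two of it have tree degree two. We claim that a deep vertex $v$ has no non-tree edge $vu$ in the core. Otherwise, let $v,v',v''$ be the first vertices on the tree path to $u$. If $u=v''$, replacing $vv'$ by $vu$ creates one leaf and destroys none. If $u\ne v''$, replacing $v'v''$ by $vu$ creates two leaves and destroys at most one. Both outcomes contradict the choice of the tree.

The tree is a subdivision of a tree with fewer than $2\lambda$ vertices. On each subdivided edge, at most four inner vertices are not deep. The deep vertices of such an edge, if any, form a path, which we call a *thread*. Thus there are at most $10\lambda$ non-deep vertices and at most $2\lambda$ threads. No edge joins different threads.

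At most $n^2$ connected sets lie inside threads. For any other connected set $S$ of the core, let $Z$ consist of the non-deep vertices of $S$ and the threads contained entirely in $S$. Then $Z$ is connected, and there are at most $2^{12\lambda}$ possibilities for it.

Fix $Z$. Let $s_1\ge\dots\ge s_k$ be the numbers of vertices in the threads that lie outside $Z$ and are adjacent to it. The set $S\setminus Z$ consists of an initial and a final segment of each such thread. These segments may be empty and do not cover the thread. Hence at most $\prod_js_j^2$ sets $S$ correspond to $Z$.

For $1\le i\le k/3$, put $b_i=\lfloor\log_2(s_{3i}+1)\rfloor$. From threads $3i-2$, $3i-1$ and $3i$, take legs of $2^{b_i}-1$ vertices, each starting at an end adjacent to $Z$. They form a spider with a complete graph, so $\sum_ib_i\le t(G)$. Since $s_{3i}\le4^{b_i}$, we get

$$
\prod_js_j\le n^2\prod_is_{3i}^3\le n^2\,2^{6t(G)} .
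$$

The core therefore has at most $n^2+n^4\,2^{12\lambda+12t(G)}$ connected sets, which proves the lemma. □

### 2.4 Lower bounds for formulations and algorithms

For a complete graph $H$, the usual lower bound uses the functions $(1-a\cdot z)^2$ with $a\in\{0,1\}^t$ [7,13]. Our graph $H$ may lack a constant fraction of its edges, and it need not have a complete minor of linear size. We recover the missing products by imposing a small number of sparse equations on $z$. This combines compact linearization [17] with the stopping sets used in erasure decoding [5].

**Lemma 7** *There are constants $0<\eta\le1/8$ and $t_0$ such that the following holds for every almost complete graph $H$ on $t\ge t_0$ vertices. There are a set $Y\subseteq\{0,1\}^t$ and $H$-quadratics $q_a$, for $a\in\{0,1\}^t$, such that*

*(a) $q_a\le0$ on $\{0,1\}^t$, and $q_a(z)=-(1-a\cdot z)^2$ for $z\in Y$;*

*(b) at least $3^t2^{-t/4}$ pairs $(a,z)\in\{0,1\}^t\times Y$ satisfy $a\cdot z=0$.*

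*Proof* Let $w$ be a large integer constant, and put $\eta=1/(8w^2)$ and $t_0=1/\eta$. Draw $\lfloor t/\sqrt w\rfloor$ independent uniformly random $w$-tuples of vertices. Keep those that consist of $w$ distinct, pairwise adjacent vertices. Call a vertex set *stopping* if none of these cliques meets it in exactly one vertex.

Fix a set $S$ of size $j$, where $\eta t<j\le2\eta t$. Suppose that a specified entry of a tuple lies in $S$, and expose the other entries one by one. We require each to avoid $S$, the earlier entries, and their non-neighbors. This excludes at most $4w\eta t$ vertices per step, so all steps succeed with probability at least $1-4w^2\eta=1/2$. Summing over the $w$ choices of the specified entry, we see that a tuple is a clique meeting $S$ exactly once with probability at least $wj/(2t)$.

Thus $S$ is stopping with probability at most $e^{-j\sqrt w/4}$. There are at most $(e/\eta)^j=(8ew^2)^j$ sets of size $j$. For large $w$, a union bound gives an outcome with no stopping set whose size lies in $(\eta t,2\eta t]$. Fix this outcome.

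A union of stopping sets is stopping. Adding the sets one at a time shows that the union $D$ of all stopping sets of size at most $\eta t$ also has size at most $\eta t$. Add the singletons of $D$ to our cliques, and call the resulting family $\mathcal K$. Now every nonempty set of at most $\eta t$ vertices is met exactly once by some member of $\mathcal K$.

For large $w$, the vector $\big(\sum_{v\in K}z_v\big)_{K\in\mathcal K}$ takes at most

$$
(w+1)^{t/\sqrt w}\,2^{\eta t}\le2^{t/4}
$$

values. There are $3^t$ pairs $(a,z)$ with $a\cdot z=0$. Hence, for some value $(\sigma_K)$, the set $Y$ of all $z$ that attain it satisfies (b).

Fix a vertex $u$. On $Y$ we have

$$
\sum_{v\in K}z_uz_v=\sigma_Kz_u\qquad(K\in\mathcal K). \tag{5}
$$

Let $S$ be the set of vertices $v$ for which $z_uz_v$ agrees on $Y$ with no $H$-quadratic. It consists of non-neighbors of $u$ other than $u$, so $|S|\le\eta t$. If $S$ were nonempty, some $K\in\mathcal K$ would meet it in exactly one vertex $v$. Then (5) would express $z_uz_v$ on $Y$ as an $H$-quadratic, a contradiction.

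Thus every product agrees on $Y$ with an $H$-quadratic. In particular, $-(1-a\cdot z)^2$ agrees on $Y$ with some $H$-quadratic $g_a$. Put

$$
q_a(z)=g_a(z)-M\sum_{K\in\mathcal K}\Big(\sum_{v\in K}z_v-\sigma_K\Big)^2 .
$$

This is an $H$-quadratic because each $K$ is a clique. It satisfies (a) when the integer $M$ is large enough. □

We use the following fact, established by Kaibel and Weltge [13]. If $\mathcal A,\mathcal B\subseteq\{0,1\}^t$ and no pair $(a,z)\in\mathcal A\times\mathcal B$ has $a\cdot z=1$, then at most $2^t$ of these pairs have $a\cdot z=0$. Together with the factorization argument of Yannakakis [25], it yields our main theorem.

**Theorem 2** *There is an absolute constant $\delta>0$ such that $\mathrm{lp}(G)\ge N(G)^\delta$ for every sign pattern $G$.*

*Proof* Put $t=t(G)$. We show that

$$
\mathrm{lp}(G)+1\ge2^{t/3}\qquad\text{whenever }t\ge t_0. \tag{6}
$$

Since also $\mathrm{lp}(G)\ge\binom n2\ge n\ge3$, the theorem then follows from Lemma 6.

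Take $Y$ and $q_a$ from Lemma 7. Let $x^z$ be the partitions given by Lemma 2, and let $c^a$ be the weights it gives for $q_a$. Consider a smallest linear formulation $Ux+Wy\le f$ for $G$, and let $r$ be its number of inequalities.

For each $z$, there is a feasible point $(\tilde x^z,\tilde y^z)$ such that $\tilde x^z-x^z$ conforms to $G$. Indeed, otherwise $x^z$ lies outside the polyhedron

$$
\{\,x-v:\ Ux+Wy\le f\text{ for some }y,\ \ v\text{ conforms to }G\,\}.
$$

Some linear function $c$ is then larger at $x^z$ than its maximum over this polyhedron. Finiteness of that maximum forces $c$ to conform. We obtain $c\cdot x^z>\mathrm{opt}(c)$, which is impossible.

By linear programming duality, there are vectors $\pi^a\ge0$ with $\pi^aU=c^a$, $\pi^aW=0$ and $\pi^a\cdot f=\mathrm{opt}(c^a)$. For $z\in Y$, it follows that

$$
\begin{aligned}
(1-a\cdot z)^2&=-\max q_a+\mathrm{opt}(c^a)-c^a\cdot x^z\\
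&=-\max q_a+\pi^a\cdot\big(f-U\tilde x^z-W\tilde y^z\big)+\sum_{i<j}|c^a_{ij}|\,\big|\tilde x^z_{ij}-x^z_{ij}\big| .
\end{aligned}
$$

The last line has $1+r+\binom n2\le\mathrm{lp}(G)+1$ terms. Each is a nonnegative function of $a$ times a nonnegative function of $z$. The support of each term is therefore a product set containing no pair with $a\cdot z=1$. It contains at most $2^t$ pairs with $a\cdot z=0$.

Every pair counted in Lemma 7(b) lies in one of these supports. Hence

$$
\mathrm{lp}(G)+1\ge(3/2)^t\,2^{-t/4}\ge2^{t/3},
$$

which is (6). □

For algorithms we assume the following non-uniform version of the exponential time hypothesis [12], stated for independent sets.

**(H)** There is $\varepsilon>0$ such that, for all sufficiently large $k$, every Boolean circuit computing the independence number of $k$-vertex graphs of maximum degree at most three has at least $2^{\varepsilon k}$ gates.

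**Theorem 3** *Assume (H). There are constants $\delta',d'>0$ such that, for every sign pattern $G$, any Boolean circuit that computes $\mathrm{opt}(c)$ for all conforming integer vectors with $|c_{ij}|\le n^{d'}$ has at least $N(G)^{\delta'}$ gates, input gates included.*

*Proof* Let the circuit have $s$ gates, so that $s\ge n$. Take a configuration in $G$ with an almost complete graph $H$ on $t=t(G)$ vertices. If $t$ is bounded by a constant, Lemma 6 already gives the claim.

Otherwise, let $J$ be any graph on $\lfloor t/2\rfloor$ vertices with maximum degree at most three. Embed $J$ greedily as a subgraph of $H$. This succeeds because at each step at most $t/2+3\eta t<t$ vertices are excluded. The function

$$
\sum_{v\in V(J)}z_v-\sum_{uv\in E(J)}z_uz_v
$$

is an $H$-quadratic whose maximum is the independence number of $J$. By Lemma 2, this number is computed by a circuit with $s+n^{O(1)}$ gates, for a suitable constant $d'$. Hence (H) gives $2^t\le s^{O(1)}$, and Lemma 6 gives $N(G)\le s^{O(1)}$. □

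## 3 Consequences for classes of sign patterns

The three theorems immediately give the following classification. In (c), the pattern is supplied with the input and is promised to belong to the class.

**Corollary 1** *For an arbitrary class $\mathcal G$ of sign patterns, statements (a) and (b) are equivalent and imply (c). Under (H), all three are equivalent.*

*(a) $N(G)$ is bounded by a polynomial in $n$ on $\mathcal G$.*

*(b) The patterns in $\mathcal G$ have linear formulations of polynomial size.*

*(c) CPP with rational weights conforming to a pattern in $\mathcal G$ is solvable in polynomial time.*

For two natural kinds of classes, there is a gap between polynomial and fully exponential size.

**Corollary 2** *(a) Let $G$ be 2-connected with minimum degree at least three. If $G$ has at most two non-edges, or all its non-edges share a vertex, then $\mathrm{lp}(G)=\Theta(n^2)$. Otherwise $\mathrm{lp}(G)=2^{\Theta(n)}$.*

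*(b) Let $\mathcal G$ be closed under vertex deletion and edge contraction. Then either $\mathrm{lp}(G)=n^{O(1)}$ on $\mathcal G$, or $\mathrm{lp}(G)=2^{\Omega(n)}$ for infinitely many members of $\mathcal G$.*

*Proof* (a) In the first case the core is a single vertex. In the second case the core is $G$. The tree in the proof of Lemma 6 then has no deep vertex, so it has $\lambda\ge n/10$ leaves. Deleting any set of leaves gives a connected set, and hence $2^{n/10}\le N(G)\le2^n$.

(b) Suppose that the numbers of leaves in spanning trees of the cores of connected members are bounded by a constant $\lambda$. The count in Lemma 6 then gives at most $n^2+2^{12\lambda}n^{4\lambda}$ connected sets per component, and Theorem 1 applies.

Otherwise, Lemma 5 gives configurations whose almost complete graphs have arbitrarily large order $t$. Delete all vertices outside such a configuration. If it is a spider, also contract $Z$ to one vertex. The result is a member of $\mathcal G$ with $O(t)$ vertices that still contains the configuration. Now apply (6). □

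Table 1 lists examples, each obtained by counting the connected sets of the core. The last row shows that intermediate growth rates occur. For instance, $k=\lceil\log_2\ell\rceil$ gives size $n^{\Theta(\log n)}$.

**Table 1** Minimum sizes of linear formulations

| Graph $G$ of nonnegative pairs | $\mathrm{lp}(G)$ |
|---|---|
| Two cliques sharing one vertex | $\Theta(n^2)$ |
| Three cliques sharing one vertex, the smallest with $s\ge2$ vertices | $(n2^s)^{\Theta(1)}$ |
| A subdivision of a fixed graph, with two arbitrary cliques attached at one vertex each | $n^{\Theta(1)}$ |
| A complete graph minus two edges | $\Theta(n^2)$ |
| A complete graph minus three edges with no common vertex | $2^{\Theta(n)}$ |
| $k\ge3$ paths of $\ell\ge2$ vertices, each joined at one end to a common center | $\ell^{\Theta(k)}$ |

## 4 Concluding remarks

We have determined, up to a polynomial, the size of the smallest linear formulation of CPP for every sign pattern. Two devices account for all that the signs can save at this level of precision. Clusters can be taken connected, and at most two nearly complete pieces of each component can be handled by minimum cuts. Under (H), the same conclusion holds for arbitrary algorithms.

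Two questions remain. The first concerns the exponent. Our constant $\delta$ is very small, and we do not know how closely the two bounds can be brought together.

The second concerns prescribed zeros. As in [21], a pattern here permits zero weights but cannot require them. If a pattern could also force some weights to vanish, Theorem 1 would still give an upper bound, but the lower bounds would fail. For example, a star whose negative pairs form a bipartite graph reduces to a minimum cut problem. A classification of such three-valued patterns would have to include the weighted independent set problem on arbitrary graphs. The bipartite instances from group technology considered in [21] are a natural first case.
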